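# Sharp Worst-Case Overshoot of the Zero-Gradient-Sum Distributed Algorithm with Noncommuting Hessians and Switching Directed Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for the zero-gradient-sum (ZGS) algorithm confine the agents to a set whose radius grows like $\sqrt N$, where $N$ is the number of agents. We ask whether an agent can really travel that far. The local objectives are quadratic, with minimizers in the unit ball and Hessians from a given bounded, uniformly positive definite set. The network switches among strongly connected balanced digraphs with in-degrees at most one. If two Hessians in the set do not commute, however close they are to the identity, then suitable objectives and topologies carry an agent to a distance of order $\sqrt N$ from the optimum. This holds for every bounded delay and all triggering parameters, and a matching upper bound holds when the delay and the relative triggering gain are small. If the Hessians commute, the delay is small and the trigger has no relative term, the overshoot is bounded independently of $N$. On a fixed directed ring with continuous, undelayed communication, the exact worst-case order for noncommuting Hessians is $N^{1/4}$.

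## Keywords

Distributed Convex Optimization, Zero-Gradient-Sum Algorithm, Overshoot, Event-Triggered Communication, Time-Varying Delays, Switching Network, Directed Network

## 1. Introduction

In distributed convex optimization, $N$ agents with private objectives $f_i:\mathbb R^n\to\mathbb R$ cooperate to find

$$x^*=\arg\min_{x\in\mathbb R^n}\sum_{i=1}^N f_i(x).\tag{1}$$

In the ZGS algorithm of Lu and Tang [1], each agent starts at its own minimizer and moves along the consensus direction multiplied by its inverse Hessian. The method has been extended to event-triggered communication on digraphs [2], to delays with switching [3], and to delays with event triggering [4]. Ye [5] combined all of these features.

The analysis begins by trapping the trajectory in a compact set. In [1] this is a sublevel set of a Lyapunov function with $N$ summands, and in [5] the level is raised by a further multiple of $N$. The curvature constants are then taken over that set. So even when all local minimizers lie in the unit ball, each agent is only known to stay in a ball of radius of order $\sqrt N$.

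For ordinary consensus this growth is an artifact, since the agents never leave the convex hull of their initial states [6]. One might expect something similar of the ZGS algorithm, at least when all Hessians are close to the identity. We show that this expectation is wrong.

Work on the closely related matrix-scaled consensus flow concerns convergence [7]. Effects that worsen with network size are familiar for vehicle strings [8] and higher-order consensus [9]. Colla and Hendrickx [10] computed how bounds on the worst agent's error in the EXTRA algorithm grow with $N$. We know of no published lower bound on the overshoot of the ZGS algorithm that grows with $N$.

The closest mathematical precedent is Brenner's theorem [11]: a constant-coefficient symmetric hyperbolic system is well posed in $L^p$, $p\ne2$, exactly when its coefficient matrices commute. Our proofs do not use that theorem, but they exploit a related dispersive effect. Our recursive compression of pulses is modeled on Golay's complementary sequences [12].

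For quadratic objectives with minimizers in the unit ball, the contributions are as follows.

1) With any two noncommuting Hessians, switching balanced digraphs can produce an overshoot of order $\sqrt N$. The Lyapunov radius, which we rederive for small delay and small relative triggering gain, therefore has the right order.

2) With commuting Hessians, small delay and a purely time-dependent trigger, the overshoot is bounded. In that regime the worst-case order is either $1$ or $\sqrt N$, and commutativity decides which.

3) On a fixed directed ring, without delay or triggering, noncommuting Hessians give the exact order $N^{1/4}$. Thus the overshoot is unbounded even without switching.

Section 2 contains three lemmas, and Section 3 states and proves the theorems. Section 4 works through an example, and Section 5 concludes.

**Notations:** $|\cdot|$ is the Euclidean norm. For functions on $\mathbb R$, $\|g\|_2$ is the $L^2$ norm and $\|g\|_{1,2}^2=\|g\|_2^2+\|g'\|_2^2$. All Hessians are symmetric with eigenvalues in $[m,M]$, where $m>0$. We write $\mathbf H=\operatorname{diag}(H_1,\dots,H_N)$ and $\|x\|_{\mathbf H}^2=\sum_i x_i^\top H_ix_i$. The orthogonal projection onto the eigenspace of $H$ for the eigenvalue $h$ is $P^H_h$. The letter $C$ denotes constants that depend only on $n,m,M$ and, where they appear, the two matrices $A,B$.

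## 2. Problem Description and Preliminaries

A digraph with weights $a_{ij}\ge0$ has the Laplacian $(\mathcal Lx)_i=\sum_j a_{ij}(x_i-x_j)$, which we apply to vector states. It is *balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$, and *normalized* if in addition these sums are at most one. In a *directed ring*, each agent listens to its predecessor with weight one.

For quadratic objectives, the ZGS algorithm without delay or triggering is the *ideal flow*

$$\mathbf H\dot x=-\mathcal L(t)x.\tag{2}$$

**Lemma 1.** *A normalized Laplacian satisfies $|\mathcal Ly|^2\le2y^\top\mathcal Ly$ and $|\mathcal Ly|\le2|y|$. If $\mathbf H\dot x=-\mathcal L(t)x+r(t)$ with every $\mathcal L(t)$ normalized, then*

$$\|x(t_1)\|_{\mathbf H}\le\|x(t_0)\|_{\mathbf H}+m^{-1/2}\int_{t_0}^{t_1}|r(t)|\,dt.$$

**Proof.** The matrix $I-\mathcal L$ is doubly stochastic, so $|y-\mathcal Ly|\le|y|$. This gives the first two inequalities. Hence $\frac12\frac{d}{dt}\|x\|_{\mathbf H}^2\le x^\top r\le m^{-1/2}\|x\|_{\mathbf H}|r|$, which gives the third. ∎

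On a ring, an agent delays each eigencomponent of a slow signal by roughly the corresponding eigenvalue. Accordingly, for $g:\mathbb R\to\mathbb R^n$ define

$$(S_Hg)(t)=\sum_hP^H_h\,g(t-h).$$

This is the Fourier multiplier $\exp(-\mathrm i\omega H)$. It preserves $\|\cdot\|_2$ and $\|\cdot\|_{1,2}$, and it delays every component by between $m$ and $M$. Given Hessians $(H_i)_{i\in\mathbb Z}$ and $g\in C_c^\infty$, the *wave* generated by $g$ is defined by $y_0=g$ and $y_i=S_{H_i}y_{i-1}$ for all $i\in\mathbb Z$.

**Lemma 2.** *Suppose that $y_i=0$ on $[t_0,t_1]$ whenever $|i|\ge p$, and let $N\ge2p$. On the directed ring with agents $-p<i\le N-p$, the solution of (2) with $x(t_0)=y(t_0)$ satisfies*

$$\|x(t_1)-y(t_1)\|_{\mathbf H}\le C\sqrt{p(t_1-t_0)}\,\|g''\|_2.$$

**Proof.** Put $r_i=H_i\dot y_i+y_i-y_{i-1}$. Its Fourier transform is that of $y_i$ multiplied by $I+\mathrm i\omega H_i-\exp(\mathrm i\omega H_i)$, a matrix of norm at most $M^2\omega^2/2$. Thus $\|r_i\|_2\le\frac12M^2\|g''\|_2$.

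On $[t_0,t_1]$ we have $y_{-p}=y_{N-p}=0$, so $y$ solves the ring equation with forcing $r$. Moreover, $r_i=0$ there for $i>p$. Apply Lemma 1 to $y-x$ and use the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Let $AB\ne BA$ and $\mathcal U=S_A^{-1}S_B^{-1}$. There is a real Schwartz function $\psi_0:\mathbb R\to\mathbb R^n$ with $\|\psi_0\|_2=1$ and $\sup_t|(\mathcal U^\nu\psi_0)(t)|\le C\nu^{-1/2}$ for all integers $\nu\ge1$.*

**Proof.** The multiplier $U(\omega)=\exp(\mathrm i\omega A)\exp(\mathrm i\omega B)$ is entire, and it is unitary for real $\omega$. Away from isolated points its eigenvalues and eigenprojections are analytic [15, Chapter II]. So on some interval $J\subset(0,\infty)$ it has smooth eigenvalues $\exp(\mathrm i\theta_k(\omega))$, $1\le k\le n$, with smooth unit eigenvectors.

Suppose every $\theta_k$ is affine, say $\theta_k=\xi_k+\zeta_k\omega$. By analytic continuation,

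$$\operatorname{tr}\big(U(\omega)^l\big)=\sum_k\exp\big(\mathrm il(\xi_k+\zeta_k\omega)\big),\qquad l=1,2,\quad\omega\in\mathbb C.$$

Taking $l=1$ and $\omega=0$ shows that $\exp(\mathrm i\xi_k)=1$ for all $k$. Hence $\operatorname{tr}(U(\omega)^2)=\operatorname{tr}U(2\omega)$. At $\omega=-\mathrm i$, with $X=\exp A$ and $Y=\exp B$, this gives

$$\|XY-YX\|_{\mathrm{Frob}}^2=2\operatorname{tr}(X^2Y^2)-2\operatorname{tr}\big((XY)^2\big)=0.$$

Then $A=\log X$ and $B=\log Y$ commute, a contradiction.

After shrinking $J$, some $\theta=\theta_k$ therefore has $|\theta''|$ bounded below on $J$. Let $v(\omega)$ be its eigenvector, and choose a nonzero $\chi\in C_c^\infty(J)$. Define $\psi_0(t)=\operatorname{Re}\int\exp(\mathrm i\omega t)\chi v\,d\omega$. This is nonzero because $J\subset(0,\infty)$, so we can normalize it. We have

$$(\mathcal U^\nu\psi_0)(t)=\operatorname{Re}\int\exp\big(\mathrm i(\omega t+\nu\theta(\omega))\big)\chi(\omega)v(\omega)\,d\omega.$$

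Van der Corput's lemma [16, Chapter VIII] states that $|\int_J\exp(\mathrm i\Phi)F|\le C\Lambda^{-1/2}\int_J|F'|$ whenever $\Phi$ is real, $|\Phi''|\ge\Lambda$ on $J$ and $F\in C_c^\infty(J)$. The bound follows. ∎

## 3. Main Results

Fix a nonempty set $\mathcal H$ of symmetric $n\times n$ matrices with eigenvalues in $[m,M]$.

**Assumption 1.** The signal $\sigma(t)$ switches finitely often in bounded time, among finitely many strongly connected normalized digraphs.

**Assumption 2.** $f_i(x)=\frac12(x-b_i)^\top H_i(x-b_i)$, with $H_i\in\mathcal H$ and $|b_i|\le1$.

Fix also $\gamma,\alpha,c>0$, $\beta\ge0$ and a continuous delay $\tau(t)\in[0,d]$. The algorithm of [5] reads

$$H_i\dot x_i(t)=\gamma\sum_ja_{ij}^{\sigma(t)}\big(\hat x_j(t-\tau(t))-\hat x_i(t-\tau(t))\big),\tag{3}$$

with $x_i(t)=\hat x_i(t)=b_i$ for $t\le0$. Here $\hat x_i$ is the state that agent $i$ last broadcast. With $e_i=\hat x_i-x_i$ and $\hat z=\mathcal L_{\sigma(t)}\hat x(t)$, agent $i$ broadcasts as soon as

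$$|e_i|^2\ge\beta_i^2|\hat z_i|^2+c\exp(-2\alpha t),$$

where $0\le\beta_i\le\beta$. We also allow $\beta=c=0$, meaning continuous communication, $\hat x=x$.

Since $\hat x$ consists of past values of $x$, Gronwall's inequality bounds $x$ and $\dot x$ on bounded intervals. For $c>0$, an agent must move at least $\sqrt c\exp(-\alpha t)$ between broadcasts. Hence broadcasts do not accumulate, and solutions exist for all time.

Put $\delta(t)=x(t)-\hat x(t-\tau(t))$. For $t\ge0$,

$$|e_i(t)|\le\beta|\hat z_i(t)|+\sqrt c\exp(-\alpha t),\qquad|\delta_i(t)|\le|e_i(t-d)|+\int_{t-d}^t|\dot x_i|.\tag{4}$$

The second inequality holds because $\hat x_i(t-\tau(t))$ either equals $\hat x_i(t-d)$ or is a value taken by $x_i$ during $[t-d,t]$.

Define the *worst-case overshoot* $R_N$ as the supremum of $|x_i(t)|$ over all agents, all times, and all $N$-agent instances satisfying Assumptions 1 and 2. Clearly $R_N\ge1$. Since $|x^*|\le M/m$, measuring distance from $x^*$ instead changes $R_N$ by at most $M/m$.

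**Theorem 1.** *Under Assumptions 1 and 2 the following statements hold.*

*(i) If $\gamma d/m\le1/10$ and $\beta\le1/10$, then every agent converges to $x^*$, and*

$$R_N\le\sqrt{N(M+4\gamma c/\alpha)/m}.$$

*(ii) If $\mathcal H$ contains $A,B$ with $AB\ne BA$, then for all $\gamma,\tau,\beta,c,\alpha$ and all $N\ge2$,*

$$R_N\ge\kappa\sqrt N,$$

*where $\kappa>0$ depends only on $A$ and $B$.*

*(iii) If the matrices in $\mathcal H$ commute, $\beta=0$ and $\gamma d/m<1/\mathrm e$, then*

$$R_N\le\sqrt n\left(1+\frac{2\gamma\sqrt c\,\exp(\alpha d)}{m\alpha}\right).$$

**Proof of (i).** Put $u(t)=-\mathcal L_{\sigma(t)}\hat x(t-\tau(t))$ and $V=\frac12\|x\|_{\mathbf H}^2$. Then $\mathbf H\dot x=\gamma u$, and Lemma 1 gives

$$\dot V\le\gamma\big(-\tfrac12|u|^2+|\delta||u|\big).$$

Let $U,E,W$ be the $L^2(0,T)$ norms of $u,e,\delta$, and let $\Sigma=\sqrt{Nc/(2\alpha)}$. Since $\hat z=-u+\mathcal L_{\sigma(t)}(\delta+e)$, the inequalities (4) give

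$$W\le E+\tfrac1{10}U,\qquad E\le\tfrac1{10}(U+2W+2E)+\Sigma.$$

Hence $E\le\frac15U+\frac53\Sigma$ and $W\le\frac3{10}U+\frac53\Sigma$. Therefore

$$V(T)-V(0)\le\gamma\big(-\tfrac15U^2+\tfrac53\Sigma U\big)\le4\gamma\Sigma^2.$$

As $V(0)\le NM/2$ and $m|x_i|^2\le2V$, the bound on $R_N$ follows.

The same estimate bounds $U$ and $W$ uniformly in $T$. So $\mathcal L_{\sigma(t)}x=-u+\mathcal L_{\sigma(t)}\delta$ lies in $L^2(0,\infty)$. Balance gives $\sum_iH_i(x_i-x^*)=0$ at all times, and each of the finitely many Laplacians is injective on the subspace $\{y:\sum_iH_iy_i=0\}$. Thus $x_i-x^*$ and its derivative are square integrable, and $x_i\to x^*$. ∎

**Proof of (ii).** We may take $m,M$ to be the extreme eigenvalues of $A$ and $B$. Steps 1–4 concern the ideal flow, and Step 5 returns to (3).

*Step 1: Moves.* A *configuration* is a finite multiset of pairs (Hessian, nonzero state), with Hessians in $\{A,B\}$. We write $X+Y$ for the union of multisets. A network state *represents* $X$ if deleting the agents with state zero leaves $X$. A *schedule* is a finite sequence of time intervals, during each of which some agents form a directed ring and the others are isolated.

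We write $X\Rightarrow Y$ *with error $\varepsilon$ and size $q$* if there are a network of at most $q$ agents, states $x,y$ representing $X,Y$, and a schedule that takes $x$ to within $\varepsilon$ of $y$ in $\|\cdot\|_{\mathbf H}$. Moves combine in two ways.

- If $X\Rightarrow Y$ and $X'\Rightarrow Y'$, then $X+X'\Rightarrow Y+Y'$. Use disjoint networks. The sizes add, and the squared errors add.
- If $X\Rightarrow Y$ and $Y\Rightarrow Z$, then $X\Rightarrow Z$. Identify the agents that carry $Y$ in the two networks, and run the schedules in turn. The sizes add. The errors add, because by Lemma 1 the second schedule does not enlarge the first error.

*Step 2: Packets.* Fix an odd function $\phi\in C_c^\infty(-1,1)$ with $\max|\phi|=1$. For $H\in\{A,B\}$, $v\in\mathbb R^n$ and an integer $K\ge1$, the *packet* $[v]^H_K$ consists of the pairs

$$\big(H,\ \phi(jh/K)P_h^Hv\big),\qquad h\text{ an eigenvalue of }H,\quad j\in\mathbb Z,$$

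with zero states omitted. It has at most $CK$ agents, and its states have norm at most $|v|$. Packets obey three rules.

(a) $[-v]_K^H=[v]_K^H$, and $[v]_K^H=[Pv]_K^H+[(I-P)v]_K^H$ for every spectral projection $P$ of $H$.

(b) $[v]^H_{2K}\Rightarrow[v]^H_K+[v]^H_K$, with error $C|v|K^{-1/2}$ and size $CK$.

(c) $[v]^H_K\Rightarrow[v]^{H'}_K$ for $H,H'\in\{A,B\}$, with error $C|v|K^{-1/2}$ and size $CK$.

Rule (a) follows from the definition and the oddness of $\phi$.

For (b), use the empty schedule. The even indices $j$ form one copy of $[v]_K^H$. The odd indices form a second copy, up to an error $C|v|/K$ at each of at most $CK$ agents.

For (c), put $H_i=H$ for $i\le0$ and $H_i=H'$ for $i\ge1$. The wave generated by $g(t)=\phi(t/K)v$ is

$$y_i(t)=\sum_h\phi\Big(\frac{t-ih}{K}\Big)P_h^{H_i}v.$$

Choose $\lambda>1$, independent of $K$, so large that for each of the two matrices the intervals

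$$I_h=\big[(\lambda-1)K/h-1,\ (\lambda+1)K/h+1\big]$$

are pairwise disjoint and lie in $(0,\infty)$. It suffices to arrange this for $K=1$.

At time $-\lambda K$, the wave vanishes for $i\ge0$, and its $h$-component is carried by agents with $-i\in I_h$. Round the center $-\lambda K/h$ of each component to an integer. This changes at most $CK$ states, each by at most $C|v|/K$, and the result represents $[v]_K^H$. In the same way, $y(\lambda K)$ is within $C|v|K^{-1/2}$ of a state representing $[v]_K^{H'}$.

Now apply Lemma 2 on $[-\lambda K,\lambda K]$, with $p=\lceil(\lambda+1)K/m\rceil+2$ and $N=2p$. Since $\|g''\|_2\le C|v|K^{-3/2}$, it contributes an error of at most $C|v|K^{-1/2}$. Together with Lemma 1, this proves (c).

*Step 3: A self-similar move.* We use the classical geometry of two projections [13]. Since $AB\ne BA$, there are eigenprojections $P$ of $A$ and $Q$ of $B$ with $PQ\ne QP$.

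The matrix $PQP$ has an eigenvalue $\mu\in(0,1)$. Otherwise it would be a projection, and then

$$\big((I-P)QP\big)^\top(I-P)QP=PQP-(PQP)^2=0.$$

This would make $QP=PQP$ symmetric, so that $P$ and $Q$ would commute.

Let $v_1=Pv_1$ be a unit eigenvector for $\mu$, and put $\rho=\sqrt{\mu(1-\mu)}$. Since $|Qv_1|^2=\mu$ and $Q^2=Q$, there is a unit vector $v_2$ with

$$Pv_2=0,\qquad Qv_1=\mu v_1+\rho v_2,\qquad Qv_2=\rho v_1+(1-\mu)v_2.$$

Let $\{w,w'\}=\{v_1,v_2\}$, in either order. Then $Qw$ and $(I-Q)w$ are, in some order, $\mu w\pm\rho w'$ and $(1-\mu)w\mp\rho w'$. For $s>0$, the three rules give

$$\begin{aligned}[\mu sw]_K^A+[(1-\mu)sw]_K^A+[\rho sw']_{2K}^A
&\Rightarrow[\mu sw]_K^A+[(1-\mu)sw]_K^A+[\rho sw']_K^A+[-\rho sw']_K^A\\
&=[sQw]_K^A+[s(I-Q)w]_K^A\\
&\Rightarrow[sQw]_K^B+[s(I-Q)w]_K^B\\
&=[sw]_K^B\ \Rightarrow\ [sw]_K^A.\end{aligned}\tag{5}$$

The composite move has error $C_1sK^{-1/2}$ and size $C_1K$. We take $C_1$ large enough that every packet of width $K$ has at most $C_1K$ agents.

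*Step 4: Iteration.* Put

$$s_0=\min(\mu,1-\mu),\qquad C_2=\frac{C_1}{1-\sqrt{1-3\rho^2/2}},\qquad C_3=\frac{2C_1}{s_0^2}.$$

We claim that for all $s\ge s_0$, $K\ge1$ and $w\in\{v_1,v_2\}$, there is a union of packets $X$, with all states in the unit ball, such that

$$X\Rightarrow[sw]_K^A\quad\text{with error }C_2sK^{-1/2}\text{ and size }C_3s^2K-C_1K.\tag{6}$$

For $s_0\le s\le1$, take $X=[sw]_K^A$. For $s>1$, the amplitudes $\mu s$, $(1-\mu)s$ and $\rho s$ lie in $[s_0,(1-s_0)s]$. So we may induct on the least $k\ge0$ with $s\le(1-s_0)^{-k}$.

Produce the three packets on the left of (5) by the induction hypothesis, and then apply (5). Since $\mu^2+(1-\mu)^2=1-2\rho^2$, the error is at most

$$\Big(C_1+C_2\sqrt{\mu^2+(1-\mu)^2+\rho^2/2}\Big)sK^{-1/2}=C_2sK^{-1/2}.$$

The size is at most

$$C_1K+C_3s^2K\big(\mu^2+(1-\mu)^2+2\rho^2\big)-4C_1K=C_3s^2K-3C_1K.$$

This proves (6).

Let $h$ be the eigenvalue of $A$ at $v_1$. Fix $K$ so large that $C_2(mK)^{-1/2}\le1/4$ and $|\phi(jh/K)|\ge1/2$ for some $j$. For $N>C_3K$, apply (6) with $w=v_1$ and $s=\sqrt{N/(C_3K)}$, and pad the network to $N$ agents with zero states. The ideal flow starts with all states in the unit ball, and it ends with some state of norm at least $s/4$.

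*Step 5: Delay, triggering and connectivity.* Let $\mathcal L(t')$, $0\le t'\le S$, be the schedule just constructed, extended by its last value. Take its initial states as the $b_i$. Let $\mathcal L^\circ$ be a directed ring through all $N$ agents. For $0<\eta\le1/2$, run (3) with

$$\mathcal L_{\sigma(t)}=\eta\big(\mathcal L(\gamma\eta t)+\eta\mathcal L^\circ\big).$$

These graphs satisfy Assumption 1 and have in-degrees at most $2\eta$.

For $t\le S/(\gamma\eta)$, Gronwall's inequality gives $|x_i|,|\hat x_i|\le\exp(4S/m)$. Thus $\dot x$ and $\hat z$ are $O(\eta)$ as $\eta\to0$, with $N$ and $S$ fixed. By (4),

$$|\delta(t)|\le O(\eta)+\sqrt{Nc}\,\exp(-\alpha(t-d)).$$

In the time $t'=\gamma\eta t$, the algorithm is the ideal flow with forcing

$$r=\mathcal L(t')\delta-\eta\mathcal L^\circ\hat x(t-\tau(t)),\qquad\int_0^S|r|\,dt'=O(\eta).$$

By Lemma 1, its state at $t'=S$ tends to that of the ideal flow as $\eta\to0$. Hence $R_N\ge\frac14\sqrt{N/(C_3K)}$. For $N\le C_3K$ this bound follows from $R_N\ge1$. ∎

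**Proof of (iii).** We adapt the standard nonoscillation argument for delay equations [14]. Choose a common orthonormal eigenbasis of $\mathcal H$, and let $\xi_i$ be one fixed coordinate of $x_i$. Put $k=\gamma/m$. By (3) and (4),

$$\dot\xi_i=\sum_jg_{ij}(t)\big(\xi_j(t-\tau)-\xi_i(t-\tau)\big)+r_i,$$

where $g_{ij}\ge0$, $\sum_jg_{ij}\le k$, and $|r_i|\le\bar r(t):=2k\sqrt c\exp(-\alpha(t-d))$.

For $\varepsilon>0$ and either choice of sign, set

$$\zeta_i(t)=1+\varepsilon+\int_0^{\max(t,0)}\bar r\ \pm\ \xi_i(t).$$

These functions are positive constants for $t\le0$. For $t>0$ they satisfy $\dot\zeta_i\ge\sum_jg_{ij}\big(\zeta_j(t-\tau)-\zeta_i(t-\tau)\big)$.

We claim that $\max_{[t-d,t]}\zeta_i<\mathrm e\,\zeta_i(t)$ for all $i$ and $t$. Note that this inequality forces $\zeta_i(t)>0$. If it first fails at $T>0$, then $\dot\zeta_i\ge-\mathrm ek\zeta_i$ before $T$. Hence $\zeta_i(T)>0$ and

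$$\max_{[T-d,T]}\zeta_i\le\exp(\mathrm ekd)\,\zeta_i(T)<\mathrm e\,\zeta_i(T),$$

a contradiction. Letting $\varepsilon\to0$ gives $|\xi_i|\le1+\int_0^\infty\bar r$ in each of the $n$ coordinates. ∎

**Remark 1.** The examples in (ii) are convergent runs. Packets are symmetric about the origin, so $x^*=0$. Dividing the weights by $2\eta$ replaces $(\gamma,\beta)$ by $(2\eta\gamma,2\eta\beta)$, so (i) applies for small $\eta$. The small weights serve only to neutralize the delay and the trigger.

**Remark 2.** For the ideal flow, the examples start with $\ell^p$ norm at most $N^{1/p}$ and reach $\ell^p$ norm of order $\sqrt N$. So the $N$-independent $\ell^2$ estimate of Lemma 1 has no counterpart for any $p>2$, unless the Hessians commute. This is a network analogue of Brenner's theorem [11].

We next remove the switching. Let $R_N^\circ$ be the worst-case overshoot of the ideal flow (2) on the fixed directed ring with $N$ agents, with $x_i(0)=b_i$ and objectives satisfying Assumption 2.

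**Theorem 2.** *For every $\mathcal H$, $R_N^\circ\le CN^{1/4}$. If $\mathcal H$ contains $A,B$ with $AB\ne BA$, then $R_N^\circ\ge\kappa'N^{1/4}$, where $\kappa'>0$ depends only on $A$ and $B$.*

**Proof.** *Upper bound.* On the ring, $(\mathcal Lx)_i=x_i-x_{i-1}$ and $\frac d{dt}\|x\|_{\mathbf H}^2=-|\mathcal Lx|^2$. The derivative $\dot x$ also solves (2), so $\|\dot x\|_{\mathbf H}$ is nonincreasing. Therefore

$$|\mathcal Lx(t)|^2\le M\|\dot x(t)\|_{\mathbf H}^2\le\frac M{mt}\int_0^t|\mathcal Lx|^2\le\frac M{mt}\|x(0)\|_{\mathbf H}^2.$$

Summing the differences of $|x_j|^2$ around the ring gives $|x_i|^2\le|x|^2/N+2|x||\mathcal Lx|$. So, if at most $\ell$ of the $b_j$ are nonzero,

$$|x_i(t)|^2\le C(1+\ell t^{-1/2}).\tag{7}$$

Fix $i$ and $t\ge1$, and let $\ell=\min\{N,\lceil4\mathrm et/m\rceil\}$. Split the initial data into the part on agents $i,i-1,\dots,i-\ell+1$ and the remainder. Since $\ell t^{-1/2}\le C\sqrt N$, the first part contributes at most $CN^{1/4}$ to $|x_i(t)|$ by (7).

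If $\ell=N$, there is no remainder. Otherwise, expand $\exp(-t\mathbf H^{-1}\mathcal L)$ in its power series. The remainder does not reach agent $i$ through terms of order below $\ell$, so it contributes at most

$$\sum_{k\ge\ell}\frac{(2t/m)^k}{k!}\le\sum_{k\ge\ell}2^{-k}\le1.$$

For $t\le1$, the same series gives $|x_i(t)|\le\exp(2/m)$.

*Lower bound.* Again let $m,M$ be the extreme eigenvalues of $A$ and $B$. Take $\psi_0$ from Lemma 3. Fix $\psi\in C_c^\infty(-\ell,\ell)$, for some $\ell\ge1$, with $\|\psi-\psi_0\|_{1,2}\le1/10$. Let $\nu\ge1$ and $K\ge M$ be integers.

Going backward from agent $0$, place $2\nu$ blocks of $K$ agents, with Hessians $B,A,B,A,\dots$ in turn. Give all other agents the Hessian $A$. The wave generated by $g(t)=\psi(t/K)$ satisfies, for $j\ge0$,

$$y_{-2\nu K-j}(t)=\sum_hP_h^A(\mathcal U^\nu\psi)\Big(\frac{t+jh}K\Big),\qquad y_j(t)=\sum_hP_h^A\psi\Big(\frac{t-jh}K\Big).\tag{8}$$

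Put $t_0=-(\ell+2M\nu)K$, $t_1=\ell K$ and $p=\lceil(t_1-t_0)/m\rceil$. Each $S_H$ delays by between $m$ and $M$, which gives three support properties:

- $y_i=0$ on $[t_0,t_1]$ for $|i|\ge p$;
- $y_i(t_0)=0$ for $i\ge-2\nu K$;
- $y_i(t_1)=0$ unless $1\le i\le2\ell K/m$.

On any ring with $N\ge2p$ agents, Lemma 2 applies with error at most $C\nu K^{-1/2}$.

Define an initial state $x^0$ on the ring as follows. For the agents $i<-2\nu K$, use the first formula in (8) at $t=t_0$, with $\psi_0$ in place of $\psi$. Set all other states to zero. Lemma 3 gives $|x_i^0|\le C\nu^{-1/2}$.

To compare $x^0$ with $y(t_0)$, we use the sampling inequality

$$\Delta\sum_j|F(a+j\Delta)|^2\le\int|F|^2+2\Delta\int|F||F'|\le2\|F\|_{1,2}^2,\qquad0<\Delta\le1.$$

Apply it to $F=P_h^A\mathcal U^\nu(\psi-\psi_0)$ with $\Delta=h/K$, and sum over $h$. This gives $\|x^0-y(t_0)\|_{\mathbf H}\le0.15\sqrt K$.

The second formula in (8) shows that $\|y(t_1)\|_{\mathbf H}^2/K$ is a Riemann sum for $\|\psi\|_2^2\ge0.81$. Take $K=\Lambda\nu$, with $\Lambda$ a sufficiently large fixed integer. Then $\|y(t_1)\|_{\mathbf H}\ge0.8\sqrt K$, and the error in Lemma 2 is at most $0.15\sqrt K$.

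By Lemma 1, the flow from $x^0$ ends within $0.3\sqrt K$ of $y(t_1)$. Its restriction to the agents $1\le i\le2\ell K/m$ therefore has $\mathbf H$-norm at least $\frac12\sqrt K$. One of these agents has $|x_i|^2\ge m/(8M\ell)$.

After rescaling $x^0$ into the unit ball, we obtain $R_N^\circ\ge\sqrt\nu/C$ whenever $N\ge2p$. Since $2p\le C\nu^2$, we can take $\nu$ of order $\sqrt N$ for large $N$. Bounded $N$ is covered by $R_N^\circ\ge1$. ∎

## 4. Illustrative Example

This example is computed by hand, and no simulation is reported. For $\epsilon>0$, let

$$P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Q=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad A=I+\epsilon P,\qquad B=I+\epsilon Q.$$

Then $\mu=\rho=1/2$, and $v_1,v_2$ are the coordinate vectors. The move (5) becomes

$$[\tfrac s2w]_K^A+[\tfrac s2w]_K^A+[\tfrac s2w']_{2K}^A\Rightarrow[sw]_K^A.$$

A packet of amplitude $2^k$ and width $K$ is thus assembled from $3^k$ packets of amplitude one. Of these, $\binom kj2^{k-j}$ have width $2^jK$, so their total width is $4^kK$. Each doubling of the height takes four times as many agents. The error bounds of successive levels decrease by the factor $\sqrt{5/8}$, so they have a bounded sum. Hence $R_N\ge\kappa\sqrt N$, although both Hessians have condition number $1+\epsilon$.

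Now replace $B$ by $I+\epsilon(I-P)$, which has the same eigenvalues but commutes with $A$. With continuous communication and $\gamma d<1/\mathrm e$, Theorem 1(iii) gives $R_N\le\sqrt2$ for every $N$. No estimate based only on $m$, $M$ and the Laplacians can distinguish the two cases.

## 5. Conclusion

We have determined how far the ZGS algorithm can carry a single agent when the objectives are quadratic. On switching balanced digraphs, with small delay and small relative triggering gain, any noncommuting pair of Hessians gives the exact worst-case order $\sqrt N$. On a fixed directed ring, the ideal flow gives the order $N^{1/4}$. Commuting Hessians give a bounded overshoot when the delay is small and the trigger is purely time-dependent.

These results concern orders of growth, and the constants $\kappa,\kappa'$ have not been optimized. We have not determined the order for undirected switching graphs, or for commuting Hessians under a trigger with $\beta>0$.
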